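\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\id}{\mathit{id}}
\newcommand{\ReLU}{\mathit{ReLU}}
\newcommand{\eop}{\hfill$\blacksquare$}
\DeclareMathOperator{\VIP}{VIP}
\DeclareMathOperator{\NE}{NE}
\DeclareMathOperator{\CR}{CR}
\DeclareMathOperator{\aCR}{aCR}
\DeclareMathOperator{\SR}{SR}
\DeclareMathOperator{\LR}{LR}
\DeclareMathOperator{\GSR}{glob-SR}
\DeclareMathOperator{\GLR}{glob-LR}
\DeclareMathOperator{\NECE}{NECE}
\DeclareMathOperator{\ANECE}{ANECE}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Identity Nodes Can Make Robustness Verification Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\textbf{Abstract:} Wurm asked whether some verification problem for layered
neural networks gets much easier if the identity is not among the activations.
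We construct a computable, strictly increasing activation with Lipschitz
derivative for which ten of his problems are decidable: interval verification,
equivalence, six kinds of robustness (in the sum or maximum metric) and two
kinds of necessity of nodes. Once identity nodes are allowed, all ten are
undecidable, classification robustness even for one fixed network with five
nodes.

For interval verification and classification robustness on bounded input
regions, the smoothness of this example cannot be raised to $C^2$. For every
finite set of Lipschitz activations, one of which is $C^2$ and not affine on
some interval, identity nodes and even ReLU nodes can be removed from these
problems by polynomial time reductions. For equivalence, in contrast, the gap
occurs with a $C^k$ activation for every finite $k$.

\section{Introduction}

Before a neural network is trusted with a safety-critical task, one would like
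to prove that small changes of the input cannot change its decision. The
difficulty of such questions depends on the activation functions. For ReLU
networks, reachability is NP-complete \cite{Katz,SL} and the usual robustness
problems are co-NP-complete in the maximum metric \cite{Wurm}. For sigmoidal
networks, verification is tied to Tarski's exponential function problem
\cite{Isac}.

Wurm \cite{Wurm} compared robustness, equivalence and minimization problems for
arbitrary sets of activations. Most of his reductions assume that the identity
or ReLU is available. In a layered network, an identity node acts as a skip
connection: it allows a value to be combined with values computed later. The
fourth open question of \cite{Wurm} is whether the identity can be left out of
these results, or whether some problem becomes substantially easier without it.

We know of two earlier ways to get rid of identity nodes. The first uses an exact
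formula such as $x=\ReLU(x)-\ReLU(-x)$, see \cite{SL,WurmReach} and, for the
exact absorption of skip connections, \cite{MK}. It applies only to special
activations. The second approximates the identity by a difference quotient
\cite{KL}. Bournez, Cohen and Wurm \cite{BCW} use this to transfer NP-hardness
from ReLU to smooth activations. An approximation of fixed precision preserves
the answer only for instances with a known margin, so it does not reduce one
exact verification problem to another.

We address both halves of the question. Our main result is an activation for
which identity nodes make the difference between decidable and undecidable, for
ten problems at once. It is an artificial function, but it is computable, has a
Lipschitz derivative, and can be chosen arbitrarily close to the identity
itself. Our second result is a reduction that needs no margin. It shows that for
sigmoid, $\tanh$, $\arctan$, sine, GELU and every other non-affine Lipschitz
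activation of class $C^2$, classification robustness with finite radius is
already as hard as with identity and ReLU nodes added. For this problem the
border thus runs between a Lipschitz derivative and a continuous second
derivative.

The example is built by finite extensions, in the manner of Kleene and Post
\cite{KP}. The idea that a sufficiently generic function has a tame theory is
known from model theory \cite{Koiran,LeGal}, and the absence of unexpected
identities among layered networks goes back to Fefferman's work on $\tanh$
\cite{Fefferman}. Our function is generic subject to a functional equation, and
the work lies in showing that layered networks cannot observe this equation,
not even through inequalities. The reduction borrows the use of second
differences as squares and products from \cite{KL,MS}.

Section~\ref{sec:pre} fixes the problems and quotes two tools.
Section~\ref{sec:ex} contains the example and Section~\ref{sec:red} the
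reduction. We close with some questions that remain.

\section{Preliminaries and Decision Problems}\label{sec:pre}

We use the model of \cite{Wurm}.

\begin{definition}
Let $F$ be a set of functions $\R\to\R$. An \emph{$F$-network} $N$ consists of
layers $0,1,2,\dots$, where layer $0$ holds the inputs. Each node $i$ of a layer
$\ell\geq1$ has an \emph{argument} $u_i$, which is a rational affine combination
of the values in layer $\ell-1$, and the \emph{value} $y_i=\varphi_i(u_i)$ with
$\varphi_i\in F$. The values in the last layer form the output $N(x)$. Layers
other than the first and the last are \emph{hidden}.
\end{definition}

All numbers in an instance are rational, except that $\varepsilon=\infty$ is
allowed. The metric $d$ is always the sum metric $d_1$ or the maximum metric
$d_\infty$.

\begin{definition}\label{def:problems}
The following problems take $F$-networks as input.

a) $\VIP(F)$: given polyhedra $A$ and $A'$ by weak linear inequalities, is
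$N(A)\subseteq A'$? $\NE(F)$: do two networks compute the same function?

b) $\CR_d(F)$: given $\varepsilon,\bar x,j$, is $N_i(x)\leq N_j(x)$ for all $i$
whenever $d(x,\bar x)\leq\varepsilon$? $\aCR_d(F)$: does this hold for some $j$?

c) $\SR_d(F)$ and $\LR_d(F)$: given $\varepsilon,\bar x$ and $\delta\geq0$,
respectively $L\geq0$, does $d(x,\bar x)\leq\varepsilon$ imply that
$d(N(x),N(\bar x))$ is at most $\delta$, respectively at most
$L\cdot d(x,\bar x)$? $\GSR_d(F)$ and $\GLR_d(F)$ ask the same for all real
$\bar x$ at once.

d) $\NECE(F)$: is a given set of hidden nodes \emph{necessary}, that is, does
its deletion change the computed function? $\ANECE(F)$: is every non-empty set
of hidden nodes necessary?

An instance of $\VIP$ is \emph{bounded} if $A$ is bounded. An instance of $\CR$,
$\aCR$, $\SR$ or $\LR$ is bounded if $\varepsilon<\infty$.
\end{definition}

These are all the decision problems of \cite{Wurm} other than reachability and
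minimality, which we do not treat. We need two classical results.

\emph{Tarski's theorem} \cite{BPR}. First-order sentences about the ordered
field $\R$ with real algebraic constants are decidable. A non-empty set defined
by such a formula contains a point with algebraic coordinates, and one can be
computed.

\emph{Hoffman's bound} \cite[Theorem 10.5]{Schrijver}. For a non-empty rational
polyhedron $P=\{x: a_k\cdot x\leq b_k\text{ for all }k\}$ one can compute in
polynomial time a number $C$ such that
$d_\infty(x,P)\leq C\sum_k\ReLU(a_k\cdot x-b_k)$ for all $x$.

\section{An Activation for Which the Identity Matters}\label{sec:ex}

Fix a rational number $\alpha\in(0,\frac1{10}]$.

\begin{theorem}\label{thm:gap}
There is a computable, differentiable function $\sigma$ such that
$|\sigma(u)-u|\leq2\alpha$ and $|\sigma'(u)-1|\leq2\alpha$ for all $u$, the
derivative $\sigma'$ is $2\alpha$-Lipschitz, and the following holds.

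i) All ten problems of Definition~\ref{def:problems} are decidable for
$F=\{\sigma\}$.

ii) All ten are undecidable for $F=\{\sigma,\id\}$. For $\VIP$, $\CR_d$ and
$\aCR_d$ this is already so for bounded instances with the fixed five-node
network
\[
N^*(u)=\bigl(\,4u-3\sigma(u)+\tfrac12,\ \ \sigma(3u-2\sigma(u)+\tfrac12)\,\bigr).
\]
\end{theorem}

The two outputs of $N^*$ will agree on the $e$-th of a sequence of intervals iff
the $e$-th Turing machine does not halt. When a machine halts, we destroy the
agreement by a tiny change of $\sigma$. We have to show that this can be done
without changing any answer already given about networks without identity
nodes. First we bring all ten problems into one form.

\begin{definition}
A \emph{test} $f$ consists of a network with a single, unspecified activation,
together with a rational affine combination of its inputs and of the values of
its nodes in all layers. Once the activation is chosen, $f$ also denotes the
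resulting real function of the inputs.
\end{definition}

\begin{lemma}\label{lem:tests}
Let $\sigma(u+1)=\sigma(u)+1$ for all $u$. Suppose one can decide, for a test
$f$ with activation $\sigma$ and a non-empty rational polytope $P$, whether
$f\leq0$ on $P$. Then all ten problems are decidable for $\{\sigma\}$.
\end{lemma}

\begin{proof}
Each instance is a Boolean combination of statements ``$f\leq0$ on $P$'' with
rational polyhedra $P$. This is immediate for $\VIP$, $\CR_d$ and $\aCR_d$. For
$\NE$, place the two networks side by side. Their depths may differ, since a
test can read every layer. $\NECE$ and $\ANECE$ amount to finitely many
instances of $\NE$. For the problems in c), take two copies of $N$ with inputs
$x$ and $\bar x$, split the domain into finitely many polyhedra on which
$d(x,\bar x)$ is linear, and write $d(N(x),N(\bar x))$ as a maximum of finitely
many linear forms in the outputs.

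Write a non-empty polyhedron as $P=P_0+\sum_k\R_{\geq0}w_k$ with a rational
polytope $P_0$ and rational vectors $w_k$. Scale $w_k$ by a positive integer so
that only integer node values occur when $w_k$ is fed to the network with the
biases removed and $\sigma$ replaced by $\id$. By induction on the layers, adding
$w_k$ to the input of the original network shifts each node value by the
corresponding integer. So $f(x+w_k)=f(x)+c_k$ for all $x$, with a computable
rational $c_k$. If some $c_k$ is positive, $f$ is positive somewhere on $P$.
Otherwise $f\leq0$ on $P$ iff $f\leq0$ on the polytope $P_0+\sum_k[0,1]w_k$.\eop
\end{proof}

Next we choose coordinates in which the equation $N^*_1=N^*_2$ is linear. Put
$\|p\|=\max\{\sup|p|,\sup|p'|\}$, and let $\PP$ be the set of $1$-periodic $C^1$
functions $p$ with $\|p\|<\frac1{10}$. For $p\in\PP$ define $\sigma_p$ and the
\emph{defect} $D_p$ by
\[
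\sigma_p(t+p(t))=t+2p(t),\qquad D_p(t)=p(t)+p(t+\tfrac12).
\]
Let $\theta_p$ be the inverse of the increasing bijection $t\mapsto t+p(t)$. Then
\begin{equation}\label{eq:slope}
\sigma_p(u)=2u-\theta_p(u),\qquad
\sigma_p'(u)=2-\frac1{1+p'(\theta_p(u))},
\end{equation}
and $\sigma_p(u+1)=\sigma_p(u)+1$. Consider $N^*$ with activation $\sigma_p$, and
let $t=\theta_p(u)$ and $v=3u-2\sigma_p(u)+\frac12=t+\frac12-p(t)$. We have
$N_1^*(u)=2v-(t+\frac12)$, $N_2^*(u)=2v-\theta_p(v)$ and
$\theta_p(v+D_p(t))=t+\frac12$. Hence
\begin{equation}\label{eq:sign}
N_2^*(u)-N_1^*(u)=\theta_p(v+D_p(t))-\theta_p(v)
\quad\text{has the sign of } D_p(\theta_p(u)).
\end{equation}

For a test $f$, let $f^p$ be the function obtained with the activation
$\sigma_p$. From now on in this section, nodes of a test are those of the layers
$\ell\geq1$. We call $t_i=\theta_p(u_i)$ the \emph{parameter} of node $i$. By
induction on the layers we get the following.
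\begin{itemize}
\item[$(*)$] If $q\in\PP$ agrees with $p$ at all parameters that occur under $p$
at the input $x$, then all arguments, parameters and values at $x$ are the same
under $q$ as under $p$.
\end{itemize}
By \eqref{eq:slope} and the chain rule, $f^p(x)$ and $\nabla f^p(x)$ are jointly
continuous in $(p,x)$, where $\PP$ carries the norm $\|\cdot\|$.

A \emph{spline} is a piecewise polynomial $C^2$ function with finitely many
pieces on each bounded interval.

\begin{definition}
a) Let $U\subseteq\R$ be open and $\frac12$-periodic. A spline $q\in\PP$ is
\emph{admissible} (for $U$) if $\max|q''|<\alpha$ and the closed support of
$D_q$ lies in $U$.

b) A \emph{condition} $(p,Z,\rho,U)$ consists of such a set $U$, an admissible
$p$, a $\frac12$-periodic set $Z$ with $Z\cap[0,1]$ finite, and a radius $\rho>0$
with $\|p\|+\rho\leq\alpha$. Its \emph{ball} is
\[
B=B(p,Z,\rho)=\{q\in\PP:\ \|q-p\|<\rho,\ q=p\text{ on }Z\}.
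\]

c) A pair $(f,P)$ of a test and a non-empty polytope is \emph{safe} for the
condition if $Z$ contains all parameters that occur under $p$ at the vertices of
$P$, and $f^q\leq0$ on $P$ for every admissible $q\in B$.
\end{definition}

Our aim is to show that a safe pair also satisfies $f^q\leq0$ for all $q\in B$
close to $p$, whatever their defect. The following lemma is the reason why the
example has a Lipschitz derivative but is not $C^2$: the change it makes keeps
the second derivative bounded, but is small only in the $C^1$ norm.

\begin{lemma}\label{lem:flat}
Let $q\in B$ be admissible and $T\subseteq\R$ finite. There is an admissible
$\tilde q\in B$ that has the same values and first derivatives as $q$ on $T$ and
is affine near each point of $T$.
\end{lemma}

\begin{proof}
Fix a spline $\chi_0:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and $0$
outside $[-1,1]$. For a large integer $M$ put
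$\chi(s)=\frac1M\sum_{j=M+1}^{2M}\chi_0(2^js)$. Then $\chi=1$ near $0$, and
$\chi(s)=0$ for $|s|\geq2^{-M-1}$. At any point at most one summand has a
non-zero first or second derivative, so $|s\chi'(s)|$ and $|s^2\chi''(s)|$ are
$O(1/M)$ uniformly in $s$. For $t\in T+\frac12\Z$ and $|s|\leq2^{-M}$ set
\[
\tilde q(t+s)=q(t+s)-\chi(s)R_t(s),\qquad R_t(s)=q(t+s)-q(t)-q'(t)s,
\]
and let $\tilde q=q$ elsewhere. For large $M$ these intervals are disjoint, and
$\tilde q$ is a $1$-periodic spline that coincides near $t$ with the tangent of
$q$ at $t$. From $|R_t(s)|\leq s^2$ and $|R_t'(s)|\leq|s|$ we get
$\|\tilde q-q\|=O(2^{-M})$ and
\[
|\tilde q''|=|(1-\chi)q''-2\chi'R_t'-\chi''R_t|\leq\max|q''|+O(1/M).
\]
For large $M$ the intervals meet $Z$ at most in their centres. So $\tilde q\in B$
and $\max|\tilde q''|<\alpha$. If $t\in U$, the interval around $t$ lies in $U$
for large $M$. If $t\notin U$, then $D_q$ vanishes near $t$, so
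$R_t+R_{t+1/2}=0$ near $0$, and the defect is unchanged on that interval. Hence
$\tilde q$ is admissible.\eop
\end{proof}

The next lemma is the place where the absence of identity nodes is used.

\begin{lemma}\label{lem:rigid}
Let $(f,P)$ be safe and let $G$ be a face of $P$, possibly $P$ itself. Suppose
that $f^q(x)=0$ for some admissible $q\in B$ and some $x$ in the relative
interior of $G$. Then $f^r$ vanishes on $G$ for every $r\in\PP$ that agrees with
$p$ on $Z$.
\end{lemma}

\begin{proof}
If $G$ is a vertex, this is $(*)$. Otherwise, take all gradients along the
affine hull of $G$. Two nodes \emph{collide} if their parameters differ by an
element of $\frac12\Z$. Among all pairs $(q,x)$ as in the statement, fix one with
the fewest colliding pairs of nodes, and let $t_i$ be its parameters. Collision
divides the nodes into \emph{classes}.

For each class $c$ pick the parameter $t_c$ of one member, and a spline $\beta_c$
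with $\beta_c(t+\frac12)=-\beta_c(t)$, $\beta_c(t_c)=0$ and $\beta_c'(t_c)=1$.
Let its support be so close to $t_c+\frac12\Z$ that $\beta_c$ vanishes on $Z$ and
near the parameters of the other classes. For $\lambda$ in a small open cube
around $0$, the function $q_\lambda=q+\sum_c\lambda_c\beta_c$ has the same defect
as $q$, is admissible and lies in $B$. By $(*)$ it yields the same arguments,
parameters and values at $x$. Below, gradients are taken at $x$ under
$q_\lambda$ and are regarded as functions of $\lambda$. With the \emph{slope}
$s_i=\sigma_{q_\lambda}'(u_i)$ and $a_i=1+q_\lambda'(t_i)=1/(2-s_i)$ we have
\[
\nabla y_i=s_i\nabla u_i,\qquad\nabla u_i=a_i\nabla t_i.
\]
The slope of a node in class $c$ is a continuous, strictly monotone function of
$\lambda_c$ alone. Slopes taken from different classes therefore range
independently over open intervals, and we may treat them as indeterminates.
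Call node $i$ \emph{active} if $\nabla u_i$ is not identically zero.

\smallskip
\emph{Step 1: For all $\lambda$ we have $\nabla f=0$, and
$\nabla t_i=\nabla t_j$ whenever $i$ and $j$ collide.}

Apply Lemma~\ref{lem:flat} to $q_\lambda$ and the set of all $t_i$. The resulting
$\tilde q$ yields the same values and gradients at $x$, and makes $f$ and all
parameters affine functions of the input near $x$. Since $f^{\tilde q}\leq0$ on
$G$ with equality at the relative interior point $x$, it vanishes on a
neighbourhood of $x$ in $G$. If $\nabla t_i\neq\nabla t_j$ for a colliding pair,
a small move of $x$ inside this neighbourhood would remove that collision and
create no new one. This contradicts the choice of $(q,x)$.

\smallskip
\emph{Step 2: Colliding active nodes lie in the same layer, and their
parameters differ by an integer.}

Assume this for the nodes in the layers below $\ell$. Then the active nodes of
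one class in these layers share their slope, which we take as an indeterminate.
By the chain rule, if $i$ lies in a layer $m\leq\ell$, then $\nabla u_i$ is a
vector of \emph{homogeneous} polynomials of degree $m-1$ in the slopes of the
active nodes below layer $m$.

Consider a class with an active node in layer $\ell$. Fix an active node $i$ of
this class in the lowest possible layer $m$, and let $j$ be any active node of
the class in layer $\ell$. Step 1 gives $\nabla u_j=(a_j/a_i)\nabla u_i$.
Suppose that $t_j-t_i\in\frac12+\Z$. Then $\kappa=a_i+a_j=2+D_q'(t_i)$ does not
depend on $\lambda$, we have $\kappa>1$, and
\[
\nabla u_j=(2\kappa-1-\kappa s_i)\,\nabla u_i .
\]
If $m<\ell$, then $s_i$ is one of our indeterminates. If $m=\ell$, it is a
further independent one. In both cases the right side has non-zero homogeneous
parts of the degrees $m-1$ and $m$, while the left side is homogeneous. This is
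impossible. So $t_j-t_i\in\Z$. Then $a_i=a_j$ and $\nabla u_j=\nabla u_i$, and
comparing degrees gives $m=\ell$.

\smallskip
\emph{Step 3: Conclusion.}

Call the set of active nodes of a class $c$ a \emph{group}, if it is non-empty.
Its members have a common slope $s_c$ and a common gradient $\nabla u_c\neq0$.
An affine combination of inputs and node values has the gradient
$w+\sum_cW_cs_c\nabla u_c$, where $w$ is the constant gradient of its input part
and $W_c$ is the sum of its coefficients on the group $c$. Suppose that this
gradient vanishes identically. If $c$ were a group in the highest layer with
$W_c\neq0$, then $s_c$ would occur in no other term and not in $\nabla u_c$, a
contradiction. So all $W_c$ are $0$, and $w=0$. We call such a combination
\emph{balanced}. By Steps 1 and 2, the following are balanced: $f$, the argument
of each inactive node, and $u_i-u_j$ for $i,j$ in one group.

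We claim that for every $r\in\PP$ with $r=p$ on $Z$, the arguments of inactive
nodes are constant on $G$, and the arguments within a group differ on $G$ by
constant integers. Suppose that this holds below layer $\ell$. Since
$\sigma_r(u+1)=\sigma_r(u)+1$, the values within each of these lower groups
differ by constants. So under $r$, every balanced combination of the layers
below $\ell$ is constant on $G$. By $(*)$ its value at a vertex of $G$ does not
depend on $r$. It therefore equals the value under $q$ at $x$. For $u_i-u_j$
this value is the integer $t_i-t_j$, which proves the claim for layer $\ell$.
After the last layer, the same argument shows that $f^r$ is constant on $G$ with
the value $f^q(x)=0$.\eop
\end{proof}

\begin{lemma}\label{lem:stable}
If $(f,P)$ is safe, there is $\rho_0\in(0,\rho]$ such that $f^r\leq0$ on $P$ for
all $r\in B(p,Z,\rho_0)$, admissible or not.
\end{lemma}

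\begin{proof}
By compactness it suffices to find for each $x^*\in P$ a radius that works on
some neighbourhood of $x^*$ in $P$. If $f^p(x^*)<0$, continuity provides one. So
let $f^p(x^*)=0$ and $g=\nabla f^p(x^*)$. Since $x^*$ maximizes $f^p$ on $P$, we
have $g\cdot(x-x^*)\leq0$ on $P$. Thus $G=\{x\in P:g\cdot(x-x^*)=0\}$ is a face
containing $x^*$. Apply Lemma~\ref{lem:flat} to $p$ and the parameters at $x^*$.
This gives an admissible $q\in B$ with $f^q(x)=g\cdot(x-x^*)$ near $x^*$, so
$f^q$ has a zero in the relative interior of $G$. By Lemma~\ref{lem:rigid}, $f^r$
vanishes on $G$ for all $r\in B$.

There is $\gamma>0$ such that $g\cdot(x-x^*)\leq-\gamma\dist(x,G)$ at all
vertices $x$ of $P$, with Euclidean distance. By convexity this holds on all of
$P$. If $r$ is close enough to $p$, then $|\nabla f^r-g|\leq\gamma$ on a fixed
small Euclidean ball around $x^*$. For $x\in P$ in this ball, the nearest point
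$\hat x\in G$ lies in the ball as well, and
\[
f^r(x)=f^r(x)-f^r(\hat x)\leq g\cdot(x-\hat x)+\gamma|x-\hat x|
=g\cdot(x-x^*)+\gamma\dist(x,G)\leq0 .
\]
This proves the lemma.\eop
\end{proof}

\begin{proof}[of Theorem~\ref{thm:gap}]
We compute a sequence of conditions, starting with
$(0,\emptyset,\alpha,\emptyset)$. The knots and coefficients of $p$ and the
points of $Z$ will be algebraic, $\rho$ will be rational, and $U\cap[0,1]$ a
finite union of rational intervals. To \emph{refine} a condition means to
enlarge $U$ and $Z$, keeping them $\frac12$-periodic, to replace $p$ by an
admissible $q$ from the old ball, and to choose a new radius smaller than
$\min\{\rho/2,\rho-\|q-p\|\}$. The closure of the new ball then lies in the old
ball.

Enumerate all pairs $(f,P)$ of a test and a non-empty rational polytope in its
input space. Enumerate also the halting set $H\subseteq\mathbb N$ without
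repetitions. The intervals $I_e=(2^{-e-2},2^{-e-1})$, $e\geq0$, are disjoint
modulo $\frac12$. Stage $n$ of the construction has two parts.

\smallskip
\emph{Deciding the $n$-th pair $(f,P)$.} Add to $Z$ the parameters that occur
under $p$ at the vertices of $P$. Then ask the following for $k=1,2,\dots$ until
an answer is yes.
\begin{itemize}
\item[(a)] Are there $x\in P$ and an admissible $q\in B$, with at most $k$ pieces
of degree at most $k$ on $[0,1]$, such that $f^q(x)>0$?
\item[(b)] Is $f^q\leq0$ on $P$ for all $q\in B(p,Z,\rho/k)$?
\end{itemize}
If (a) fails for all $k$, the pair is safe, so (b) holds for large $k$ by
Lemma~\ref{lem:stable}. Hence the search ends.

Both questions are decidable by Tarski's theorem. All parameters on $P$ obey a
computable bound that is independent of $q\in\PP$, so periodicity amounts to a
finite case distinction. In (a) we quantify over the knots and coefficients of
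$q$. For the negation of (b) we quantify over $x\in P$, the parameters $t_i$ and
the numbers $h_i=(q-p)(t_i)$. We require that $u_i=t_i+p(t_i)+h_i$ and
$y_i=t_i+2p(t_i)+2h_i$ satisfy the affine equations of the network and give
$f>0$, and that the data points $(t_i,h_i)$ and $(z,0)$, $z\in Z$, lie on the
graph of a $1$-periodic $C^1$ function of norm less than $\rho/k$. The latter
holds iff all $|h_i|<\rho/k$, points congruent modulo $1$ carry equal values, and
all difference quotients, with distances taken modulo $1$, are less than
$\rho/k$ in absolute value. Indeed, consecutive data points can then be joined
by monotone $C^1$ arcs with horizontal ends and slopes below this bound.

If (a) succeeds, compute algebraic witnesses $q$ and $x$, refine to $q$, and add
the parameters at $x$ to $Z$. By $(*)$, $f^r(x)>0$ for all $r$ in the new ball.
Otherwise (b) has succeeded, and we refine to the same $p$ with a radius below
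$\rho/k$. In both cases we know whether $f^r\leq0$ on $P$, and the answer is the
same for all $r$ in the new ball.

\smallskip
\emph{Recording the $n$-th element $e$ of $H$.} So far $D_p$ vanishes on $I_e$.
Add $I_e+\frac12\Z$ to $U$. Choose two rational points in the middle third of
$I_e$ that are not in $Z$. Add to $p$ two small $1$-periodic spline bumps with
disjoint supports in $(I_e+\Z)\setminus Z$, one positive at the first point and
one negative at the second. Refine to the result and add both points to $Z$.
From now on the defect is positive at one of them and negative at the other.

\smallskip
\emph{The limit.} The centres converge effectively in $\|\cdot\|$ to a function
$p$ that lies in all the balls. We have $\|p\|\leq\alpha$, and $p'$ is
$\alpha$-Lipschitz. So $\sigma=\sigma_p$ is computable, and \eqref{eq:slope}
gives the stated bounds, since $(9/10)^{-3}<2$. To decide whether $f^p\leq0$ on
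$P$, run the construction until $(f,P)$ has been treated. With
Lemma~\ref{lem:tests} this proves i).

\smallskip
ii) If $e\notin H$, then $I_e$ never meets $U$, so $D_p$ vanishes on $I_e$. If
$e\in H$, then $D_p$ takes both signs on the middle third of $I_e$. Call a
compact interval $J$ \emph{suitable} for $e$ if the endpoints of $\theta_p(J)$
lie in the open left and the open right third of $I_e$. By \eqref{eq:sign}, the
function $E=N_2^*-N_1^*$ vanishes on such a $J$ if $e\notin H$, and takes both
signs on $J$ if $e\in H$. A suitable interval with rational endpoints can be
computed from $e$. Taking it as the input region shows that $\VIP$, $\CR_d$
(with $j=1$) and $\aCR_d$ are undecidable for $N^*$.

The $1$-periodic function $\sigma(x)-x$ has the range $[\min p,\max p]$. Its
endpoints are computable, and they are distinct because $D_p$ is not constant.
So we can compute rationals $a,b$ for which the range of
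$w(x)=a+b(\sigma(x)-x)$ is suitable for $e$. The $1$-periodic function
$E\circ w$ is computed by a $\{\sigma,\id\}$-network $M_e$ with the layers
\[
x;\qquad x,\ \sigma(x);\qquad w,\ \sigma(w);\qquad N_1^*(w),\ N_2^*(w);\qquad E(w).
\]
It is zero if $e\notin H$, and not constant otherwise. So $e\notin H$ iff $M_e$
is equivalent to a zero network, and also iff $M_e$ has any one of the properties
$\SR_d$, $\LR_d$, $\GSR_d$, $\GLR_d$ with $\varepsilon=1$, $\delta=L=0$ and
$\bar x=0$.

Finally, append an identity output node to $M_e$. The former output node $z$ is
now hidden, and $\{z\}$ is necessary iff $e\in H$. All other hidden nodes compute
non-constant functions, because $\sigma$, $N_1^*$ and $N_2^*$ are strictly
increasing. Connect each of them to a new output by its own chain of identity
nodes. Deleting a set that contains a hidden node other than $z$ makes one of the
new outputs constant. So $\ANECE$ holds for this network iff $e\in H$.\eop
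\end{proof}

\begin{remark}
A test may read all layers. Part i) therefore stays true if identity nodes are
allowed in the output layer, so the gap does not come from the convention that
output nodes carry an activation.
\end{remark}

If only equations have to be decided, Lemma~\ref{lem:flat} is not needed and the
example can be made smoother.

\begin{proposition}\label{prop:ck}
For every integer $k\geq2$ there is a computable, strictly increasing Lipschitz
function $\sigma$ of class $C^k$ such that $\NE$, $\NECE$ and $\ANECE$ are
decidable for $\{\sigma\}$ and undecidable for $\{\sigma,\id\}$.
\end{proposition}

\begin{proof}
Repeat the construction with splines of class $C^k$, and let conditions, balls
and refinements refer to $C^k$ functions and the $C^k$ norm. In (a) ask for
$f^q(x)\neq0$. In (b) ask whether $f^r$ vanishes on $P$ for all $r\in\PP$ that
agree with $p$ on $Z$. This is decidable by the same interpolation argument,
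applied to $r$ in place of $q-p$.

If (a) never succeeds, then $f^q$ vanishes on $P$ for all admissible $q\in B$.
The proof of Lemma~\ref{lem:rigid} then applies with $G=P$. It used
Lemma~\ref{lem:flat} only in Step~1, to make $f$ vanish near $x$, and now this
holds for $q_\lambda$ itself. So (b) holds, and every stage ends. The limit is of
class $C^k$, and we can decide whether a test vanishes on a rational polytope.
In the notation of Lemma~\ref{lem:tests}, a test vanishes on $P$ iff all the
shifts $c_1,c_2,\dots$ are zero and it vanishes on the polytope constructed there.
Hence $\NE$, $\NECE$ and $\ANECE$ are decidable. The proof of undecidability is
unchanged.\eop
\end{proof}

\section{Removing Identity and ReLU Nodes}\label{sec:red}

In this section $F$ is a fixed finite set of Lipschitz functions, and some
$\sigma\in F$ is of class $C^2$ and not affine on some open interval. We put
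$F^+=F\cup\{\id,\ReLU\}$.

\begin{theorem}\label{thm:red}
For such a set $F$, and with all problems restricted to bounded instances, we
have the following.

i) Each of $\VIP(F^+)$, $\CR_d(F^+)$, $\SR_d(F^+)$ and $\LR_d(F^+)$ is polynomial
time many-one reducible to each of $\VIP(F)$, $\CR_{d'}(F)$ and $\aCR_{d'}(F)$,
for $d,d'\in\{d_1,d_\infty\}$. The resulting networks have three hidden layers.

ii) The problems $\VIP$, $\CR_d$ and $\aCR_d$ over $F$, $F\cup\{\id\}$ and $F^+$
are all equivalent under polynomial time Turing reductions.
\end{theorem}

The idea is to make the values of all nodes additional inputs, and to check that
they fit together up to an error that is small compared with the claimed
violation. The difficulty is to compare an input with a value of layer $1$. We do
so by comparing the derivatives of the activation at the two numbers.

Choose a rational $b$ in the given interval with $\sigma'(b)\sigma''(b)\neq0$.
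For rationals $A$ and $\kappa$ of suitable signs and sizes, with $|\kappa|$
small, the function $\tau(u)=A(\sigma(b+\kappa u)-\sigma(b))$ satisfies
\[
\tau(0)=0,\qquad \tfrac12\leq\tau'\leq1,\qquad \mu\leq\tau''\leq2\mu
\qquad\text{on }[-1,1]
\]
for some rational $\mu>0$. These bounds force $\mu\leq\frac14$. A value $\tau(u)$
is a rational linear combination of two $\sigma$-nodes in the same layer, one of
which has the constant argument $b$. So $\tau$ may be used like an activation in
hidden layers. Put $Q(u)=\tau(u)+\tau(-u)$ and
$\Pi(u,v)=\tau(u+v)-\tau(u)-\tau(v)$. Integrating $\tau''$ twice gives
\begin{equation}\label{eq:Q}
\mu u^2\leq Q(u)\leq2\mu u^2\quad(|u|\leq1),\qquad
|\Pi(u,v)|\geq\mu|uv|\quad(|u|,|v|\leq\tfrac12).
\end{equation}
Since $F$ is finite and its members are Lipschitz, Lipschitz constants of
$F^+$-networks, and bounds for their node values on a given cube, can be computed
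in polynomial time.

A \emph{shallow equation} in the variables $z=(z_1,\dots,z_n)$ has the form
$\ell(z)=a(z)$, where $\ell$ is a rational affine function and $a$ is a rational
affine combination of the values in layer $1$ of an $F$-network. Its
\emph{error} at $z$ is $|\ell(z)-a(z)|$.

\begin{lemma}\label{lem:gadget}
Given $m\geq1$ shallow equations and rationals $R,\eta>0$, one can compute in
polynomial time an $F$-network $N$ with three hidden layers and two outputs such
that for all $z\in[-R,R]^n$:

a) if $z_1=0$, then $N_2(z)=N_1(z)$;

b) if $z_1\neq0$ and all equations hold, then $N_2(z)>N_1(z)$;

c) if $z_1\neq0$ and $N_2(z)\geq N_1(z)$, then all errors are at most
$\eta|z_1|$.
\end{lemma}

\begin{proof}
For $|v|,|a|,|h|\leq\frac12$ let
\[
\Delta(v,a,h)=\tau\bigl(\tau(v+h)-\tau(v)\bigr)-\bigl(\tau(a+\tau(h))-\tau(a)\bigr).
\]
Then $|\Delta|\leq2|h|\leq1$. Within $[-1,1]$, Taylor's formula gives
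$|\tau(u+s)-\tau(u)-\tau'(u)s|\leq\mu s^2$. Applying it twice to each of the two
terms, we obtain
\[
\bigl|\Delta-\tau'(0)\,(\tau'(v)-\tau'(a))\,h\bigr|\leq4\mu h^2 .
\]
Consequently
\begin{equation}\label{eq:Delta}
|\Delta|\leq4\mu h^2\ \text{ if }v=a,\qquad\text{and always}\quad
|\Delta|\geq\tfrac12\mu|h||v-a|-4\mu h^2 .
\end{equation}

Let the equations be $\ell_i=a_i$, and compute $W>0$ with
$|\ell_i|,|a_i|\leq W/2$ on the cube. Put
\[
h=z_1\cdot\min\Bigl\{\frac1{2R},\frac{\eta}{190\,mW}\Bigr\},\qquad
\Delta_i=\Delta\Bigl(\frac{\ell_i}W,\frac{a_i}W,h\Bigr),
\]
\[
g=1024\,m\,Q\bigl(Q(\tau(h))\bigr)-\sum_{i=1}^mQ(\Delta_i).
\]
Both $\Delta_i$ and $Q(\tau(h))$ are affine combinations of values in layer $2$.
So $g$ is an affine combination of values in layer $3$, and no identity node is
needed. By \eqref{eq:Q} and $|h|/2\leq|\tau(h)|\leq|h|$,
\[
\mu^3h^4/16\leq Q\bigl(Q(\tau(h))\bigr)\leq8\mu^3h^4 .
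\]
If $z_1=0$, then $g=0$. Let $z_1\neq0$. If all equations hold, then
$Q(\Delta_i)\leq32\mu^3h^4$ by \eqref{eq:Q} and \eqref{eq:Delta}, so
$g\geq32m\mu^3h^4>0$. If $g\geq0$, then $\mu\Delta_i^2\leq8192\,m\mu^3h^4$, so
$|\Delta_i|\leq91\,m\mu h^2$ for all $i$. Now \eqref{eq:Delta} gives
$|\ell_i-a_i|\leq190\,mW|h|\leq\eta|z_1|$.

Finally, $|g|\leq1024\,m$. Take the outputs $N_1=\sigma(b)$ and
$N_2=\sigma\bigl(b+\operatorname{sgn}(A)\,\kappa g/(1024\,m)\bigr)$. Then
$N_2-N_1$ has the sign of $g$.\eop
\end{proof}

\begin{proof}[of Theorem~\ref{thm:red}]
i) With identity and ReLU nodes, maxima and both metrics are computed by networks
of polynomial size. A $d_1$-ball is the projection of a polytope with linearly
many inequalities, whose extra coordinates we treat as unused inputs. So each of
the four problems asks whether $f\leq0$ on $P$, for an $F^+$-network $f$ with one
output and a rational polytope $P=\{x:a_k\cdot x\leq b_k\}$. By linear
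programming we may assume $P\neq\emptyset$. Let $\Lambda$ be the product of the
constant in Hoffman's bound and a Lipschitz constant of $f$ for $d_\infty$, and
build an $F^+$-network for
\[
K(x)=\ReLU\Bigl(f(x)-\Lambda\sum_k\ReLU(a_k\cdot x-b_k)\Bigr).
\]
For a yes-instance, $K$ vanishes at every real input. For a no-instance, $K$ is
positive somewhere on $P$. Compute a bound $R_0\geq1$ for the absolute values of
all inputs, arguments and node values of $K$ on $P$.

We introduce one variable for each input of $K$, one for the value of each other
node, and two more for each ReLU node. Let $z_1$ be the variable for the value of
the output node, and let $n$ be the number of variables. Put $R=nR_0$ and
$M=4n^2R_0/\mu$. Consider a node with variable $y$, and write its argument $u$ as
an affine function of the variables of the previous layer. An identity node
receives the equation $y-u=0$. A ReLU node receives the equations
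\[
y=M\,Q(v),\qquad y-u=M\,Q(w),\qquad 0=\Pi(v,w),
\]
where $v$ and $w$ are its two extra variables divided by $2R$. Any other node,
with activation $\varphi\in F$, receives $y=\varphi(u)$. All these equations are
shallow.

The computation of $K$ on any $x\in P$ extends to an exact solution in
$[-R_0,R_0]^n$. Indeed, by \eqref{eq:Q} the term $MQ(v)$ takes all values in
$[0,R_0]$ on this cube. At a ReLU node, both $y$ and $y-u$ lie in $[0,R_0]$ and
one of them is $0$, so one of $v,w$ is $0$ and $\Pi(v,w)=0$.

Conversely, suppose that all errors at some $z\in[-R,R]^n$ are at most $\xi$. At
a ReLU node, \eqref{eq:Q} gives $\min\{v^2,w^2\}\leq\xi/\mu$, and hence
$0\leq\min\{Q(v),Q(w)\}\leq2\xi$. Therefore
\[
|y-\ReLU(u)|=|\min\{y,y-u\}|\leq(2M+1)\xi .
\]
At the other nodes, $y$ differs from the activation of $u$ by at most $\xi$.
Propagating these errors through the layers gives $|z_1-K(x)|\leq\Gamma\xi$,
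where $x$ is the input part of $z$ and $\Gamma\geq1$ is computable in polynomial
time.

Let $N$ be the network from Lemma~\ref{lem:gadget} for $\eta=1/(2\Gamma)$. For a
no-instance there is an exact solution in $[-R_0,R_0]^n$ with $z_1>0$, and there
$N_2>N_1$. On the other hand, let $N_2(z)>N_1(z)$ for some $z\in[-R,R]^n$. Then
$z_1\neq0$ and $|z_1-K(x)|\leq|z_1|/2$. So $K(x)\neq0$, and we have a
no-instance.

The $d'$-ball of radius $R$ around $0$ contains $[-R_0,R_0]^n$ and lies in
$[-R,R]^n$. The given instance is therefore equivalent to the instance of
$\CR_{d'}(F)$ with network $N$, $\varepsilon=R$, $\bar x=0$ and $j=1$. It is also
equivalent to the $\VIP(F)$ instance ``$N_2\leq N_1$ on $[-R,R]^n$''. At
$z=(1,0,\dots,0)$, the equation $z_1=MQ(v)$ of the output node has the error
$1>\eta$, so $N_2<N_1$ there. Thus $j=1$ is the only candidate in $\aCR_{d'}$, and
the same network serves for that problem.

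ii) An $F$-network is also a network over the larger sets, and $\aCR_d$ is
decided by one $\CR_d$ query for each output. Now apply i).\eop
\end{proof}

In \cite{Wurm}, the reduction from $\SR_\infty$ to $\CR_\infty$ assumes
$\id\in F$, and the one from $\CR_d$ to $\aCR_d$ assumes $\ReLU\in F$. For finite
radii and the sets $F$ of this section, Theorem~\ref{thm:red} provides polynomial
time reductions without these assumptions. Together, our two theorems locate the
smoothness at which identity nodes stop mattering.

\begin{corollary}
Consider $\VIP$, $\CR_d$ or $\aCR_d$ on bounded instances. For every non-affine
Lipschitz function $\sigma$ of class $C^2$, the problems over $\{\sigma\}$ and
over $\{\sigma,\id\}$ are polynomial time Turing equivalent. For some non-affine
Lipschitz function $\sigma$ with Lipschitz derivative, the first is decidable and
the second is not.
\end{corollary}

\begin{proof}
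Combine Theorem~\ref{thm:red} ii) with Theorem~\ref{thm:gap}.\eop
\end{proof}

\section{Conclusion}

Dropping the identity can turn undecidable verification problems into decidable
ones, even for an activation that is arbitrarily close to the identity. For
interval verification and classification robustness on bounded regions, and for
finitely many Lipschitz activations, one curved $C^2$ piece rules this out. For
network equivalence no finite order of smoothness does.

The following questions remain.

\begin{description}
\item[1.)] Does Theorem~\ref{thm:red} extend to unbounded input regions? Our
proof needs a bound on the size of a violating input.

\item[2.)] Can identity nodes be removed within $\SR_d$ or $\LR_d$ for smooth
activations? In Theorem~\ref{thm:red} these problems occur only as sources of
reductions.

\item[3.)] The decision procedure of Theorem~\ref{thm:gap} comes with no useful
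time bound. Is there an example that is computable in polynomial time and whose
robustness problems without identity nodes lie in co-NP?
\end{description}

\begin{thebibliography}{99}

\bibitem{BPR} Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic
Geometry, 2nd edn. Springer (2006)

\bibitem{BCW} Bournez, O., Cohen, J., Wurm, A.: Iterated narrow networks: Turing
completeness at width 4 on convex input spaces and the complexity of
verification. arXiv:2611.02840 (2026)

\bibitem{Fefferman} Fefferman, C.: Reconstructing a neural net from its output.
Rev. Mat. Iberoamericana 10, 507--555 (1994)

\bibitem{Isac} Isac, O., Zohar, Y., Barrett, C., Katz, G.: DNN verification,
reachability, and the exponential function problem. In: CONCUR 2023.
arXiv:2305.06064

\bibitem{Katz} Katz, G., Barrett, C., Dill, D., Julian, K., Kochenderfer, M.:
Reluplex: An efficient SMT solver for verifying deep neural networks. In: CAV
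2017

\bibitem{KL} Kidger, P., Lyons, T.: Universal approximation with deep narrow
networks. In: COLT 2020

\bibitem{KP} Kleene, S.C., Post, E.L.: The upper semi-lattice of degrees of
recursive unsolvability. Ann. of Math. 59, 379--407 (1954)

\bibitem{Koiran} Koiran, P.: The theory of Liouville functions. J. Symbolic Logic
68, 353--365 (2003)

\bibitem{LeGal} Le Gal, O.: A generic condition implying o-minimality for
restricted $C^\infty$-functions. Ann. Fac. Sci. Toulouse Math. 19, 479--492
(2010)

\bibitem{MK} Mijoski, A., Karbevski, M.: Can an MLP absorb its own skip
connection exactly? arXiv:2604.23705 (2026)

\bibitem{MS} Miltzow, T., Schmiermann, R.F.: On classifying continuous constraint
satisfaction problems. In: FOCS 2021

\bibitem{SL} S\"alzer, M., Lange, M.: Reachability in simple neural networks.
arXiv:2203.07941 (2022)

\bibitem{Schrijver} Schrijver, A.: Theory of Linear and Integer Programming.
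Wiley (1986)

\bibitem{WurmReach} Wurm, A.: Complexity of reachability problems in neural
networks. In: Reachability Problems 2023

\bibitem{Wurm} Wurm, A.: Robustness verification in neural networks.
arXiv:2403.13441 (2024)

\end{thebibliography}

\end{document}
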